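# Online Joint Bid/Daily Budget Optimization Below the Information-Gain Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser running $N$ pay-per-click campaigns chooses every day a bid and a daily budget for each of them, subject to a spending plan and to ranges that may change over time. Nuara, Trovò, Gatti and Restelli modelled the clicks by Gaussian Processes and bounded the regret over $T$ days, with high probability, by $\tilde O(N\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. For a Matérn kernel of smoothness $\nu$, this is $\tilde O(NT^{(\nu+2)/(2\nu+2)})$. We show that, for every $\nu>2$, the optimal order is the polynomially smaller $NT^{\nu/(2\nu-1)}$. An algorithm solving one knapsack problem per day attains it with probability $1-\delta$, up to factors polylogarithmic in the problem size and in $1/\delta$. Thompson Sampling attains it in expectation with no logarithmic factor. A lower bound for every policy matches both $N$ and $T$.

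## 1. Introduction

In pay-per-click advertising, the revenue of a campaign depends on its bid and daily budget through an unknown function, which is observed with noise once a day. The campaigns share a cumulative budget, so their decisions cannot be separated. Business needs also change this budget and the admissible ranges, so there is no single allocation to converge to.

Existing guarantees charge the advertiser for learning the *values* of the click functions. We show that it suffices to learn their *slopes*, to an accuracy that is only the square root of the tolerated loss. This remains true at any confidence level, provided a few exceptional places are learned in more detail.

### 1.1. Previous Results on Bid and Daily Budget Optimization

Nuara et al. [1] cast the problem as a combinatorial semi-bandit with one Gaussian Process (GP) per campaign. Their Theorem 1 states that, with probability $1-\delta$, the algorithm AdComB-U-UCB has regret

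$$\tilde O\Big(\sqrt{TN\textstyle\sum_{j=1}^N\gamma_T(n_j)}\Big).\tag{1}$$

Later works add return-on-investment constraints [2] or adapt the method to multichannel budget allocation [3]. To our knowledge, the exponent of $T$ in (1) has not been improved for this problem.

### 1.2. Original Contributions

For the Matérn kernel in two dimensions, $\gamma_T=\tilde O(T^{1/(\nu+1)})$ [9]. For $\nu>2$, our results compare with (1) as follows.

| Result | Guarantee | Regret |
|---|---|---|
| Nuara et al. [1] | probability $1-\delta$ | $\tilde O\big(NT^{\frac12+\frac1{2\nu+2}}\big)$ |
| Theorem 2 | probability $1-\delta$ | $\tilde O\big(NT^{\frac12+\frac1{4\nu-2}}\big)$ |
| Theorem 3 | expectation | $O\big(NT^{\frac12+\frac1{4\nu-2}}\big)$ |
| Theorem 4 | every policy | $\Omega\big(NT^{\frac12+\frac1{4\nu-2}}\big)$ |

Theorem 2 is the main result. It assumes no concavity or margin condition, and its constants do not depend on the sample paths. It follows from an inequality valid for every kernel (Theorem 1), which also recovers (1) up to logarithms.

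### 1.3. Structure of the Paper

Section 2 states the problem and reviews related learning results. Section 3 gives the algorithm, Section 4 the theorems, and Section 5 the conclusions. The proofs are in Appendix A.

## 2. Problem Formulation

We use the unfactorized model of the Advertisement Bid/daily Budget Allocation (ABBA) problem of [1].

### 2.1. Optimization Problem Formulation

Bids and daily budgets lie in finite sets $X,Y\subset[0,1]$. An *arm* is a pair $a=(x,y)$ in $\mathcal D=X\times Y\subset\Omega:=[0,1]^2$, and $M=|\mathcal D|$. A *superarm* $S=(a_1,\dots,a_N)$ has revenue

$$r(S)=\sum_{j=1}^N v_j\,n_j(a_j),$$

where $v_j$ is the value per click and $n_j$ the click function of campaign $j$. The nonempty feasible set $\mathcal S_t$ of day $t$ is defined by

$$\sum_j y_j\le\bar y_t,\qquad \underline x_{j,t}\le x_j\le\bar x_{j,t},\qquad \underline y_{j,t}\le y_j\le\bar y_{j,t}.$$

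The constraints are arbitrary but fixed in advance. Our upper bounds in fact hold for any fixed sequence of nonempty sets $\mathcal S_t\subseteq\mathcal D^N$.

### 2.2. Learning Problem Formulation

The unknowns are independent and have known priors. We have $v_j\sim\mathcal N(\bar v,\psi^2)$ with $\psi>0$. Each $n_j$ is a GP on $\Omega$ with mean $m\in C^2(\Omega)$ and kernel $k_j$, where $k_j(a,a)\le1$.

After playing $S_t=(a_{j,t})_j$, the learner observes every $n_j(a_{j,t})$ and $v_j$ with independent Gaussian noises of variances $\lambda>0$ and $\xi>0$. Let $\mathcal H_t$ be the history before day $t$, and let $S_t^*$ maximize $r$ on $\mathcal S_t$. Ties are always broken by a fixed order. The regret is

$$\mathcal R_T=\sum_{t=1}^T\big(r(S_t^*)-r(S_t)\big).$$

For constant constraints, its average over the randomness of a run is the pseudo-regret of [1].

In the *Matérn model*, all $k_j$ equal one Matérn kernel of smoothness $\nu>2$. Its spectral density is comparable to $(1+|\omega|)^{-2\nu-2}$. We write $C,c$ for positive constants that depend only on the priors and noise variances, and never on $N,M,T,\delta$ or the constraints.

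### 2.3. Previous Results on Related Learning Problems

Information-gain bounds originate in [4]. The closest results to ours concern combinatorial GP bandits with changing arm sets, with high probability [5] and in expectation [6]. Both have the exponent of (1). For worst-case functions in a reproducing kernel Hilbert space (RKHS), the order $\sqrt{T\gamma_T}$ is essentially unavoidable [7], so our improvement must use the prior.

For one GP on a *fixed* domain, regret $\tilde O(\sqrt T)$ is known with high prior probability [8, 9, 10] and in expectation [11]. Those proofs use the concentration of the queries near one maximizer. Theorem 4 shows that this rate is impossible for ABBA. Contextual continuum bandits under convexity assumptions are studied in [12]. Takeno and Iwazaki [10] show that ordinary Thompson Sampling cannot in general have logarithmic dependence on $1/\delta$.

We borrow several ideas.

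- Variance inflation comes from [13], and its analysis through convexity from [14].
- The posterior-sampling identity is from [15].
- Learning a compressed target is due to [16, 17], with a chained version in [18].
- Lemma 3 is an isolation argument in the spirit of [19]. Related counts of near-optimal cells appear in [11].
- Lemma 4 combines the Wills functional [20] with Minty's parametrization [21].
- The two-point test in the lower bound follows the principle of [8].

## 3. Proposed Method

### 3.1. The Main Algorithm

We keep the three phases of AdComB [1] and change its sampling phase. The resulting algorithm, AdComB-J($\beta$), does the following on day $t$.

1. **Update.** Compute the posterior of every $v_j$, and the posterior mean $\mu_{j,t}$ and covariance $k_{j,t}$ of every $n_j$.
2. **Sampling.** Independently for each $j$, draw $\theta_{j,t}$ from the posterior of $v_j$ and a vector $e'_{j,t}\sim\mathcal N(0,k_{j,t})$ indexed by $\mathcal D$.
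3. **Optimize.** Play
$$S_t\in\arg\max_{S\in\mathcal S_t}\sum_j\theta_{j,t}\big(\mu_{j,t}(a_j)+\beta e'_{j,t}(a_j)\big).$$

The last step is the Multiple-Choice Knapsack problem solved by dynamic programming in [1].

### 3.2. Sampling Subroutine

The sampler of [1] draws the arms of a campaign separately. Ours draws them jointly, at a cost of $O(M^3)$ per campaign. The perturbation is then smooth, and uncertainty about a level shared by nearby arms causes no exploration among them. The choice $\beta=1$ is exact Thompson Sampling.

## 4. Regret Analysis

**Definition 1 (Maximum Information Gain).** Let $\gamma_T(n_j)=\max\frac12\log\det(I+K/\lambda)$, where $K$ ranges over the Gram matrices of $k_j$ on sequences of $T$ arms.

**Definition 2 (Distortion).** Let $P=(P_1,\dots,P_N)$ be finite subsets of $\Omega$. Let $H_j$ be independent centered GPs with the prior covariance of $n_j$ conditioned on its values on $P_j$, and put $H(S)=\sum_jv_jH_j(a_j)$. The distortion on day $t$ is

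$$D_t(P)=\mathbb E_H\max_{S\in\mathcal S_t}\{r(S)+4\beta H(S)\}-r(S_t^*),$$

where the expectation is over the $H_j$ only.

### 4.1. General Kernels

**Theorem 1.** *Let $\delta\in(0,1)$ and $\beta=4\sqrt{2\log(4T/\delta)}$. Fix a finite set $\mathcal Z$ with $\mathcal D\subseteq\mathcal Z\subset\Omega$, and let $L=\log(eN|\mathcal Z|T/\delta)$. With probability at least $1-\delta$, AdComB-J($\beta$) satisfies, simultaneously for all $P_1,\dots,P_N\subseteq\mathcal Z$,*

$$\mathcal R_T\le CL^2\sum_{j=1}^N\sqrt{T\big(1+\min\{|P_j|,\gamma_T(n_j)\}\big)}+\sum_{t=1}^TD_t(P).$$

The choice $P_j=\mathcal D$ has zero distortion and gives (1) by Cauchy–Schwarz. The algorithm never uses $P$, so the analysis may choose it after seeing the true functions.

### 4.2. Matérn Kernels

**Theorem 2.** *In the Matérn model, with $\beta$ as in Theorem 1, AdComB-J($\beta$) satisfies with probability at least $1-\delta$*

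$$\mathcal R_T\le C\,N\,T^{\nu/(2\nu-1)}\log^{13}(eNMT/\delta).$$

We have not optimized the power of the logarithm. Using confidence $\delta/(2T)$ and Markov's inequality gives the same bound for the pseudo-regret $\mathbb E[\mathcal R_T\mid v,n]$.

The exponent has a simple origin. A grid of spacing $\rho$ costs $\sqrt T/\rho$ per campaign to learn and leaves a slope error $\rho^{\nu-1}$. A typical optimum loses the square of this error, and balancing $\sqrt T/\rho$ with $T\rho^{2\nu-2}$ gives the rate.

This loss is heavy-tailed under the prior, and the budget couples the losses of the campaigns. The proof handles the first difficulty by refining the grid around polylogarithmically many points. It handles the second with an entropy bound for near-optimal superarms.

**Theorem 3.** *In the Matérn model, AdComB-J(1) satisfies $\mathbb E\mathcal R_T\le CNT^{\nu/(2\nu-1)}$.*

### 4.3. Lower Bound

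**Theorem 4.** *In the Matérn model there are $c>0$ and $T_0$ with the following property. For all $N\ge2$ and $T\ge T_0$, there is an ABBA instance with evenly spaced grids, $|X|=|Y|\le T^2$, on which every policy has*

$$\mathbb E\mathcal R_T\ge cNT^{\nu/(2\nu-1)}.$$

*This holds even if the policy knows all the constraints in advance.*

Every policy has $\mathbb E\mathcal R_T^2\le CN^2T^2$. Hence $\mathbb P(\mathcal R_T>x)\le1/T$ implies $\mathbb E\mathcal R_T\le x+CN\sqrt T$. Theorem 2 is therefore optimal up to its logarithmic factor.

## 5. Conclusions and Future Works

For Matérn priors with $\nu>2$, the optimal expected regret of ABBA, in the worst case over grids and constraints, is $\Theta(NT^{\nu/(2\nu-1)})$. The same order is attainable with high probability up to logarithms.

We do not treat $\nu\le2$, the factorized model of [1], or constraints that react to observations. For the squared exponential kernel, (1) is already $\tilde O(N\sqrt T)$, and Theorem 1 only recovers that order. An experimental comparison of the two samplers also remains to be done.

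## Appendix A. Proofs

### A.1. Preliminary Results

We use the following standard facts.

- **Dilation [22].** If a centered Gaussian vector lies in a closed symmetric convex set $\mathcal K$ with probability at least $3/4$, then it lies outside $s\mathcal K$ with probability at most $e^{-s^2/2}$, for $s\ge1$.
- **Sudakov–Fernique [23].** Among Gaussian vectors with the same mean vector, larger variances of all increments give a larger expected maximum.
- **Dudley [23].** The expected maximum of a centered Gaussian vector is at most $C\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon$, where $\mathsf N$ is the covering number in the canonical metric. By the Poincaré inequality, the variance of the maximum is at most the largest variance.
- **Matérn model [23, 24].** The paths are $C^2$, with $\mathbb E\|n\|_{C^2}^2<\infty$, and $\operatorname{Var}(n(a)-n(a'))\asymp|a-a'|^2$ on $\Omega$. The RKHS is the Sobolev space $H^{\nu+1}$ with an equivalent norm. In particular, the prior has full support in $C^2(\Omega)$.

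Let $\chi,\chi'$ be finite vectors of exact or independently noisy values of $n=n_j$, and put
$$s_t^2(a)=\operatorname{Var}(n(a)\mid\mathcal H_t,\chi')-\operatorname{Var}(n(a)\mid\mathcal H_t,\chi',\chi).$$
Posterior covariances depend only on the arms played. The chain rule and $\log x\ge1-1/x$ therefore give, on every trajectory,

$$\sum_ts_t^2(a_{j,t})\le2(1+\lambda)\,I(\chi;\mathbf y\mid\chi'),\tag{2}$$

where $\mathbf y$ denotes noisy observations at those arms, regarded as fixed.

A *square* is a closed dyadic subsquare $Q$ of $\Omega$. If it has side $\ell$ and center $z_Q$, put $Q^*=\{a\in\Omega:|a-z_Q|_\infty\le2\ell\}$. Its *nodes* form a regular $(q+1)\times(q+1)$ grid in $Q$, where $q=\lceil\nu\rceil$. A *$\Delta$-maximizer* is a point whose value is within $\Delta$ of the maximum. Lemmas 1–3 concern one process $n$ in the Matérn model.

**Lemma 1.** *Let $\varepsilon_Q$ be the error of the tensor polynomial interpolating $n-m$ at the nodes of $Q$. For $a,a'\in Q^*$,*
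$$\operatorname{Var}\varepsilon_Q(a)\le C\ell^{2\nu},\qquad\operatorname{Var}(\varepsilon_Q(a)-\varepsilon_Q(a'))\le C\ell^{2\nu-2}|a-a'|^2.$$
*The same holds if the nodal values carry independent noise of variance $\ell^{2\nu}$.*

*Proof.* On $Q^*$, the Lagrange polynomials are $O(1)$ and their gradients are $O(1/\ell)$. This handles the noise. For the wave $e^{i\omega\cdot a}$, both the error and $\ell$ times its gradient are at most $C(\ell|\omega|)^{q+1}$ when $\ell|\omega|\le1$, by Taylor's formula. Otherwise they are at most $C\ell|\omega|$. Integrating the squares against $(1+|\omega|)^{-2\nu-2}$ gives $C\ell^{2\nu}$. ∎

Fix a smooth $\phi:\mathbb R^2\to[0,1]$ equal to $1$ on $[-2,2]^2$ and supported in $[-3,3]^2$. For a small constant $c_0$, define
$$\phi_{Q,0}(a)=c_0\ell^\nu\phi\Big(\frac{a-z_Q}\ell\Big),\qquad\phi_{Q,i}(a)=\phi_{Q,0}(a)\frac{(a-z_Q)_i}\ell\quad(i=1,2).$$

**Lemma 2.** *For each dyadic $\ell\le1$ we can write $n=n^0+n^1$, where $n^1=\sum_{Q,i}\zeta_{Q,i}\phi_{Q,i}$. The sum is over the squares of side $\ell$, and the $\zeta_{Q,i}$ are independent standard Gaussians, independent of $n^0$.*

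*Proof.* Let $f=\sum\alpha_{Q,i}\phi_{Q,i}$. The supports have bounded overlap, so $\|f\|_{H^s}\le Cc_0\ell^{\nu+1-s}|\alpha|$ for $s=0$ and $s=q+1$. By interpolation, $\|f\|_{H^{\nu+1}}\le Cc_0|\alpha|$. For small $c_0$, the RKHS norm of $f$ is thus at most $|\alpha|$. By duality, $k-\sum\phi_{Q,i}\otimes\phi_{Q,i}$ is positive semidefinite. Take it as the covariance of $n^0$, with mean $m$. ∎

**Lemma 3.** *Fix $v\ne0$ and $V:\mathcal D\to[-\infty,\infty)$. Let $F=V+vn$, and discard the arms where $V=-\infty$. In Lemma 2, condition on everything except the coefficients of $Q$.*

*(a) The probability that $F$ restricted to $Q^*$ has two $\Delta$-maximizers at sup-distance at least $u$ is at most $C\Delta\ell^{2-\nu}/(|v|u^2)$.*

*(b) Let $Q'$ have side $\ell$ and $|z_Q-z_{Q'}|_\infty\ge4\ell$. The probability that the maxima of $F$ on $Q$ and $Q'$ are finite and within $\Delta$ is at most $C\Delta\ell^{-\nu}/|v|$.*

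*Proof.* (a) On $Q^*$, the coefficient $\zeta_{Q,i}$ adds a Gaussian slope in coordinate $i$, with standard deviation $c_0|v|\ell^{\nu-1}$. Let $x(z)$ be coordinate $i$ of a maximizer when this slope is $z$. The function $x$ is nondecreasing and its range has length at most $4\ell$.

Suppose two $\Delta$-maximizers at slope $z$ satisfy $a_i-a_i'\ge u$. With $\tau=4\Delta/u$, optimality gives $x(z+\tau)\ge a_i-u/4$ and $x(z-\tau)\le a_i'+u/4$. Since $\int[x(z+\tau)-x(z-\tau)]\,dz\le8\tau\ell$, such slopes have Lebesgue measure at most $64\Delta\ell/u^2$. Multiply by the maximum of the Gaussian density and sum over $i$.

(b) The coefficient $\zeta_{Q,0}$ adds $vc_0\ell^\nu\zeta_{Q,0}$ to $F$ on $Q$ and does not affect $Q'$. ∎

**Lemma 4.** *Let $\mathcal A\subset\mathbb R^d$ be finite and contained in a box whose side lengths sum to $w$. Fix $G:\mathcal A\to\mathbb R$. For a standard Gaussian $Z$, let $A(Z)$ be the set of $\Delta$-maximizers of $G(s)+\langle Z,s\rangle$. If $k\ge2$ and $\log k\ge128w\Delta/u^2$, then $A(Z)$ contains $k$ points at pairwise distance at least $u$ with probability at most $2/\sqrt k$.*

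*Proof.* Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and define
$$\mathcal W(A)=\int\max_{s\in A}\varphi_\sigma(z-s)\,dz,\qquad\Phi(Z)=\max_s\{G(s)+\langle Z,s\rangle\}.$$
For $\kappa>0$ and $x\in\mathbb R^d$, let $Z_x$ minimize $\Phi(\cdot)+\kappa|\cdot-x|^2/2$. Then $s_x=\kappa(x-Z_x)$ is a subgradient of $\Phi$ at $Z_x$, so it lies in the box.

Given $(Z,z)$, put $x=Z+z/\kappa$, so that $z-s_x=\kappa(Z_x-Z)$. For $s\in A(Z)$, add the inequalities
$$\Phi(Z_x)\ge\Phi(Z)-\Delta+\langle s,Z_x-Z\rangle,\qquad\Phi(Z)\ge\Phi(Z_x)+\langle s_x,Z-Z_x\rangle.$$
This gives $\langle s-s_x,z-s_x\rangle\le\kappa\Delta$, and hence $|z-s|^2\ge|z-s_x|^2-2\kappa\Delta$. Changing variables from $(Z,z)$ to $(x,z)$,
$$\mathbb E\mathcal W(A(Z))\le e^{\kappa\Delta/\sigma^2}\iint\varphi_1(x-z/\kappa)\varphi_\sigma(z-s_x)\,dz\,dx=e^{\kappa\Delta/\sigma^2}\int\varphi_{\sigma'}(x-s_x/\kappa)\,dx,$$
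where $\sigma'^2=1+\sigma^2/\kappa^2$. Maximize the last integrand over $s_x$ in the box, whose sides we call $w_i$. The integral is then at most $\prod_i(1+w_i/\kappa)\le e^{w/\kappa}$. Choosing $\kappa=\sigma\sqrt{w/\Delta}$ yields
$$\mathbb E\mathcal W(A(Z))\le\exp(2\sqrt{w\Delta}/\sigma).$$

Take $\sigma=u/\sqrt{8\log k}$, so that this bound is at most $\sqrt k$. Suppose $A$ contains $k$ points that are $u$-separated. A Gaussian of scale $\sigma$ centered at one of them is closer to a given other one with probability at most $1/(2k)$. Integrating over Voronoi cells gives $\mathcal W(A)\ge k/2$. Markov's inequality concludes the proof. ∎

**Lemma 5.** *Let $G$ be a Gaussian vector with any mean. Let $H$ be an independent centered Gaussian vector whose increment variances are at most $\eta^2$ times those of $G$. Then*
$$\mathbb E\max(G+H)\le\mathbb E\max G+\tfrac12\eta^2\,\mathbb E\max(G-\mathbb EG).$$

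*Proof.* By Sudakov–Fernique, we may replace $H$ by $\eta$ times an independent copy of $G-\mathbb EG$. The sum then has the law of $G+(\sqrt{1+\eta^2}-1)(G-\mathbb EG)$. Use subadditivity of the maximum. ∎

The lemma extends to continuous processes on compact sets by approximation.

### A.2. Proof of Theorem 1

We prove the bound with failure probability $\delta/2$. Gaussian tail bounds show that, outside an event of probability $\delta/8$, for all $j,t$,

$$|v_j|\le C\sqrt L,\qquad\max_{\mathcal D}|n_j|\le C\sqrt L,\qquad|\theta_{j,t}-v_j|\le C\sqrt{L/t}.\tag{3}$$

**Step 1: one day.** Condition on $\mathcal H_t$ and $(\theta_{j,t})_j$, and let $\mathbb E'$ average over $e'$. For a family of functions $u=(u_j)$, write $u[S]=\sum_j\theta_{j,t}u_j(a_j)$. Let $\hat S$ maximize $\mu[S]$ on $\mathcal S_t$, and define
$$\Psi(u)=\max_{S\in\mathcal S_t}(\mu+u)[S]-(\mu+u)[\hat S],\qquad W=\mathbb E'\Psi(\beta e'),\qquad G=\mu[\hat S]-\mathbb E'\mu[S_t].$$
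The function $\Psi$ is convex and nonnegative, with $\Psi(0)=0$. Also, $W+G=\beta\,\mathbb E'e'[S_t]$.

By Markov's inequality, the symmetric convex set $\mathcal K=\{u:\Psi(u)+\Psi(-u)\le8W\}$ contains $\beta e'$ with probability at least $3/4$. The error $e=n-\mu$ has the conditional law of $e'$. Dilation with $s=\beta/4$ shows that $4e\in\mathcal K$, except with probability $\delta/(4T)$. In that case convexity gives

$$\Psi(e)+\Psi(-e)\le2W.\tag{4}$$

Assume (4) for all days. Since $\Psi(-e)\ge-G+\mathbb E'(e[\hat S]-e[S_t])$,

$$\max_Sn[S]-\mathbb E'n[S_t]=\Psi(e)+G+\mathbb E'(e[\hat S]-e[S_t])\le2W+2G=2\beta\,\mathbb E'e'[S_t].\tag{5}$$

**Step 2: splitting the sample.** Fix any $P$ and extend $e'_j$ to $\mathcal Z$ with the posterior covariance. Write $e'_j=g_j+h_j$, where $g_j$ is the conditional mean of $e'_j$ given its values on $P_j$. By the choice of $S_t$,
$$(2\beta h-\beta e')[S_t]\le\max_S(\mu+2\beta h)[S]-\max_S(\mu+\beta e')[S].$$
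As $e'=2g+(2h-e')$, this implies
$$\beta\,\mathbb E'e'[S_t]\le2\beta\,\mathbb E'g[S_t]+\mathbb E'\Psi(2\beta h)-W.$$
The covariance of $h_j$ is dominated by that of $H_j$. Convexity and (4) thus give
$$\mathbb E'\Psi(2\beta h)\le\mathbb E_H\Psi(2\beta H)\le\tfrac12\mathbb E_H\Psi(e+4\beta H)+\tfrac12\Psi(-e)\le\tfrac12\hat D_t+W.$$
Here $\hat D_t=\mathbb E_H\Psi(e+4\beta H)-\Psi(e)$ is $D_t(P)$ with each $v_j$ replaced by $\theta_{j,t}$. Hence (5) is at most $4\beta\,\mathbb E'g[S_t]+\hat D_t$, for all $P$ at once.

**Step 3: summation.** Let $s_{j,t}^2(a)\le1$ be the variance of $g_j(a)$. The maximum of $M$ squared standard Gaussians has mean at most $CL$, so
$$\mathbb E'|g_j(a_{j,t})|\le C\sqrt{L\,\mathbb E's_{j,t}^2(a_{j,t})}.$$
Conditioning on $P_j$ changes a Gram matrix by a matrix of rank at most $|P_j|$ and trace at most $T$. Thus (2) gives $\sum_ts_{j,t}^2(a_{j,t})\le C|P_j|L$.

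For $0\le U\le1$ we have $\mathbb E\exp(\frac12\mathbb EU-U)\le1$. Apply the resulting supermartingale bound with failure probability $e^{-C(1+|P_j|)L}$, and take a union bound over $j$ and $P_j$. This gives
$$\sum_t\mathbb E's_{j,t}^2(a_{j,t})\le C(1+|P_j|)L.$$
The full posterior variance dominates $s_{j,t}^2$. The same argument applied to it bounds this sum by $C(\gamma_T(n_j)+L)$ as well. By (3) and Cauchy–Schwarz, $4\beta\sum_t\mathbb E'g[S_t]$ is at most the first term of the theorem.

By (3), replacing $\theta_{j,t}$ by $v_j$ in the left side of (5) and in $\hat D_t$ costs $CNL^{3/2}/\sqrt t$. Azuma's inequality, conditionally on $(v,n)$, removes $\mathbb E'$ from the regret at a total cost $CNL^{3/2}\sqrt T$. The martingale bounds can be given total failure probability $\delta/8$. ∎

### A.3. Proof of Theorem 2

Choose a dyadic $\rho\le1$ with $\rho\asymp T^{-1/(4\nu-2)}$, and put $\eta=\rho^{\nu-1}$. Then

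$$T\eta^2\asymp\sqrt T/\rho\asymp T^{\nu/(2\nu-1)}.\tag{6}$$

Let $\mathcal Z$ consist of $\mathcal D$ and the nodes of all squares of side at least $\rho^2$. Then $|\mathcal Z|\le M+CT$, so $L\le C\log(eNMT/\delta)$.

Under (3), all revenue gaps are at most $CNL$. Let $\Delta$ range over the $O(L)$ values $\eta^2,2\eta^2,4\eta^2,\dots$ needed to reach this bound. Let $A_t(\Delta)$ be the set of $\Delta$-maximizers of $r$ on $\mathcal S_t$. Throughout, condition on $v$, with $0<|v_j|\le C\sqrt L$.

**Step 1: few exceptional points.** Fix $j$ and condition also on the other click functions. Define

$$V_t(a)=\max\Big\{\sum_{i\ne j}v_in_i(a_i):S\in\mathcal S_t,\ a_j=a\Big\},\qquad F_t=V_t+v_jn_j.\tag{7}$$

The function $V_t$ does not depend on $n_j$. The $j$-th components of $A_t(\Delta)$ are the $\Delta$-maximizers of $F_t$.

For each $\Delta$ and each dyadic $\ell\in[\rho/4,1]$, consider the following families of tests.

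- For each dyadic $u\in[\eta,\ell]$, there is a family with one test per square of side $\ell$. A test fails if the event of Lemma 3(a), for $F=F_t$, occurs on more than $CT\Delta/(|v_j|u^2\ell^\nu)$ days.
- There is a family with one test per pair of squares as in Lemma 3(b). A test fails if that event occurs on more than $CT\Delta/(|v_j|\ell^{\nu+4})$ days.

A family has at most $J=\ell^{-2}$ or $J=\ell^{-4}$ tests, respectively. By Lemma 3 and Markov's inequality, a test fails with probability at most $1/(2eJ)$. This holds conditionally on everything except the coefficients of any one of its squares.

Each test depends on the coefficients of at most $C$ squares. Suppose the failed tests of a family involve more than $Ck$ squares. We can then greedily list $k$ failed tests, each with a marked square whose coefficients affect no earlier test in the list. There are at most $(2J)^k$ such marked lists. Integrating out the marked squares in reverse order shows that all tests in a given list fail with probability at most $(2eJ)^{-k}$. The event therefore has probability at most $e^{-k}$.

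There are $O(L^3)$ families per campaign. Let $E_j$ consist of the center of $\Omega$ and the centers of all squares involved in failed tests. Taking $k$ of order $L$, we get $|E_j|\le CL^4$ for all $j$, with probability at least $1-\delta/4$.

**Step 2: the sets $P_j$.** For each dyadic $\ell\in[\rho,1]$, put into $P_j$ the nodes of all squares of side $\rho\ell$ within sup-distance $2\ell$ of $E_j$. Then $|P_j|\le CL^5\rho^{-2}$.

Let $\ell(a)$ be the largest dyadic number not exceeding $\max\{\rho,\operatorname{dist}_\infty(a,E_j)\}$. If $\ell=\ell(a)\ge\ell(a')$, Lemma 1 gives

$$\operatorname{Var}(H_j(a)-H_j(a'))\le C(\rho\ell)^{2\nu-2}\min\{|a-a'|,\rho\ell\}^2.\tag{8}$$

Indeed, use the increment bound when $|a-a'|_\infty\le\rho\ell$, and the two pointwise bounds otherwise.

**Step 3: diameters.** Let $\omega_{j,t}(\Delta)$ be the maximum of $v_j^2\operatorname{Var}(H_j(a)-H_j(a'))$ over pairs of $\Delta$-maximizers of $F_t$. Classify each day by a maximizing pair, ordered so that $\ell=\ell(a)\ge\ell(a')$.

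If $\ell=\rho$ or $|a-a'|_\infty<2\eta$, then (8) gives $\omega_{j,t}\le Cv_j^2\eta^4\le Cv_j^2\eta^2\Delta$.

Otherwise $\operatorname{dist}_\infty(a,E_j)\ge\ell$, so no square of side at most $\ell$ containing $a$ is involved in a failed test. Both points lie within $2\ell$ of $E_j$. There are two cases.

- Suppose $|a-a'|_\infty\le\ell$, and let $u$ be dyadic with $u\le|a-a'|_\infty<2u$. Event (a) occurs for the square of side $\ell$ containing $a$. There are $O(|E_j|)$ possible squares. The days of each contribute at most
$$C\frac{T\Delta}{|v_j|u^2\ell^\nu}\,v_j^2\eta^2\ell^{2\nu-2}u^2\le C|v_j|T\eta^2\Delta.$$
- Suppose $|a-a'|_\infty>\ell$. Event (b) occurs for the squares of side $\ell/4$ containing the two points. There are $O(|E_j|^2)$ possible pairs. Since $\rho\le\ell$, the days of each contribute at most
$$C\frac{T\Delta}{|v_j|\ell^{\nu+4}}\,v_j^2\eta^2\rho^2\ell^{2\nu}\le C|v_j|T\eta^2\Delta.$$

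Put $\omega_t=\sum_j\omega_{j,t}$. Summing over classes and campaigns gives

$$\sum_t\omega_t(\Delta)\le CL^{10}NT\eta^2\Delta.\tag{9}$$

**Step 4: combining the campaigns.** Apply Lemma 2 with $\ell=1$ to every campaign. It writes $r(S)=G(S)+\langle Z,s(S)\rangle$, where $s(S)=c_0(v_j(a_j-z_\Omega))_j\in\mathbb R^{2N}$ and $Z$ is a standard Gaussian independent of $G$. The range of $s$ lies in a box with $w\le CN\sqrt L$.

Apply Lemma 4 with a union bound over $t$, $\Delta$ and dyadic $u$. With probability at least $1-\delta/4$, for all $u\ge\eta$, every $u$-separated subset of $s(A_t(\Delta))$ has log-cardinality at most $C(w\Delta/u^2+L)$. For $u<\eta$ we use the trivial bound $N\log M$.

By (8), the canonical metric of $H(S)$ is at most $C\eta|s(S)-s(S')|$. The diameter of $A_t(\Delta)$ in that metric is at most $\sqrt{\omega_t(\Delta)}$. Let
$$U_t(\Delta)=\max_{S\in A_t(\Delta)}\{H(S)-H(S_t^*)\}.$$
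Dudley's bound gives $\mathbb E_HU_t\le C\big(\eta^2\sqrt{NL}+L\eta\sqrt{w\Delta}+\sqrt{L\omega_t}\big)$. Adding the variance,
$$\mathbb E_HU_t(\Delta)^2\le C\big(L^3N\eta^2\Delta+L\omega_t(\Delta)\big).$$

Group the superarms by the smallest $\Delta$ with $S\in A_t(\Delta)$. Their gap exceeds $\Delta/2$ unless $\Delta=\eta^2$. Since $4\beta U-\Delta/2\le8\beta^2U^2/\Delta$,
$$D_t(P)\le\eta^2+8\beta^2\sum_\Delta\mathbb E_HU_t(\Delta)^2/\Delta.$$
By (9), $\sum_tD_t(P)\le CL^{13}NT\eta^2$. The first term of Theorem 1 is at most $CL^5N\sqrt T/\rho$. The total failure probability is at most $\delta$, and (6) concludes the proof. ∎

### A.4. Proof of Theorem 3

Take $\rho,\eta$ as in (6). Given $\mathcal H_t$, the superarm $S_t$ is independent of $(v,n)$ and has the law of $S_t^*$. Let $a^*$ be the $j$-th component of $S_t^*$, and put
$$e=n_j-\mu_{j,t},\qquad\varrho_{j,t}=\mathbb E[v_je(a^*)].$$
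The expected regret of campaign $j$ on day $t$ equals $\varrho_{j,t}+\mathbb E[(v_j-\mathbb E[v_j\mid\mathcal H_t])\mu_{j,t}(a^*)]$. The last term is at most $C/\sqrt t$, by Cauchy–Schwarz. It therefore suffices to prove that $\bar\varrho:=\frac1{NT}\sum_{j,t}\varrho_{j,t}\le C\eta^2$.

Fix $j,t$ and drop these indices. Let $\mathcal G$ be generated by all the values per click and the other click functions, and let $V,F$ be as in (7). Let $a''$ be the optimal arm when $n$ alone is redrawn from its posterior. Given $(\mathcal H_t,\mathcal G)$, it is independent of $n$ and has the law of $a^*$. Hence
$$\mathbb E[F(a^*)-F(a'')]=\varrho\ge0.$$

Put $\Lambda=C\log(2T)$ and $\Delta=v^2\rho^2/\Lambda^2$. By Lemma 3(a) with $\ell=1$, the set of $\Delta$-maximizers of $F$ has expected diameter at most $C\sqrt{\Delta/|v|}$ given $\mathcal G$. Splitting according to whether $a''$ belongs to this set gives

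$$\mathbb E\big[v^2\min\{1,|a^*-a''|/\rho\}\big]\le C/\Lambda+\Lambda^2\varrho/\rho^2.\tag{10}$$

**Step 1: decomposition.** For each square $Q$ of side $\ell\ge\rho$, let $\chi_Q$ be the nodal values of $n$ with independent Gaussian noise of variance $\ell^{2\nu}$. Let $\chi_{\supset Q}$ collect these vectors for the strict ancestors of $Q$. Define
$$g_Q=\mathbb E[n\mid\mathcal H_t,\chi_{\supset Q},\chi_Q]-\mathbb E[n\mid\mathcal H_t,\chi_{\supset Q}].$$
Given $\mathcal H_t$, we have $|g_Q(a)|\le s_{Q,t}(a)|Z_Q|$. Here $s_{Q,t}^2(a)$ is the variance of $g_Q(a)$, and $Z_Q$ is a standard Gaussian of dimension $(q+1)^2$. Lemma 1 for the parent square gives $I(\chi_Q;n\mid\chi_{\supset Q})\le C$, and for $Q=\Omega$ this bound is immediate. By (2),

$$\sum_ts_{Q,t}^2(a_{j,t})\le C.\tag{11}$$

Choose a nonnegative $C/\rho$-Lipschitz partition of unity $(\pi_Q)$, indexed by the squares of side $\rho$, with $\pi_Q$ supported in $Q^*$. For a larger square, let $\pi_Q$ be the sum over its descendants of side $\rho$. Put $g=\sum_Q\pi_Qg_Q$, summed over all sides, and $h=e-g$. Telescoping gives
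$$h=\sum_{Q\text{ of side }\rho}\pi_Q\big(n-\mathbb E[n\mid\mathcal H_t,\chi_{\supset Q},\chi_Q]\big).$$
By Lemma 1 and bounded overlap, $\operatorname{Var}(h(a)-h(a')\mid\mathcal H_t)\le C\eta^2|a-a'|^2$.

We have $v(2h-e)(a^*)\le\max(V+v\mu+2vh)-\max F$. Apply Sudakov–Fernique and then Jensen's inequality, given $(\mathcal H_t,\mathcal G)$. The first maximum has expectation at most $\mathbb E\max(F+C\eta vn')$, where $n'$ is an independent centered prior draw. Lemma 5, given $\mathcal G$, now yields
$$\varrho\le2\,\mathbb E[vg(a^*)]+C\eta^2.$$

**Step 2: summing the scales.** In this step, sums over $Q$ run over the squares of one side $\ell$. We have
$$\sum_Q\pi_Q(a^*)|Z_Q|^2\le\sum_Q\pi_Q(a'')|Z_Q|^2+C\Lambda\min\{1,|a^*-a''|/\rho\}+2\big(\max_Q|Z_Q|^2-\Lambda\big)_+.$$
The $Z_Q$ are independent of $(v,a'')$ given $\mathcal H_t$, and there are at most $CT$ of them. Hence (10) gives
$$\mathbb E\Big[v^2\sum_Q\pi_Q(a^*)|Z_Q|^2\Big]\le C(1+\Lambda^3\varrho/\rho^2).$$
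Since $a^*$ and $a_{j,t}$ have the same conditional law, (11) gives $\sum_t\mathbb E\sum_Qs_{Q,t}^2(a^*)\le C\ell^{-2}$.

Apply Cauchy–Schwarz, average over $j,t$, and sum the geometric series in $\ell$. We obtain
$$\bar\varrho\le C\eta^2+\frac C{\rho\sqrt T}\sqrt{1+\Lambda^3\bar\varrho/\rho^2}.$$
Because $\nu>2$, we have $\Lambda^3\eta^2/\rho^2\le C$. By (6), the ratio $x=\bar\varrho/\eta^2$ satisfies $x\le C\sqrt{1+x}$, and so $x\le C$. ∎

### A.5. Proof of Theorem 4

**Step 1: the instance.** Let $\epsilon>0$ be a small constant chosen at the end. Take a dyadic $\rho$ such that $\eta=\rho^{\nu-1}$ satisfies $c\epsilon\le T\eta^4\rho^2\le\epsilon$. The grids have spacing $\rho/T$.

A *context* fixes all bids at one value $x$, allows every daily budget in $[0,1]$, and has cumulative budget $B$. For each $x=9i\rho$ with $1\le i\le1/(9\rho)$, create $\lfloor c_1/\rho\rfloor$ contexts with independent $B$ uniform on $[0,N]$. The constant $c_1$ is fixed in Step 3. The $K\asymp\rho^{-2}$ contexts are used cyclically.

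It suffices to bound the average regret when the policy is told this random instance. Only finitely many instances occur on the grid, so one of them is then hard for every policy.

Decompose $n_j=n_j^0+n_j^1$ by Lemma 2 at side $\rho$, and correspondingly $r=r^0+r^1$. Let $R$ and $R^0$ be the expected regrets of the policy for $r$ and $r^0$, measured against their optima over *continuous* budgets. Rounding budgets down gives $R\le\mathbb E\mathcal R_T+CN$.

Since $r^0=2r-(r^0+2r^1)$, every feasible $S$ satisfies
$$\max r^0-r^0(S)\le2(\max r-r(S))+\max r^0+\max(r^0+2r^1)-2\max r.$$
Jensen's inequality gives $\mathbb E\max r^0\le\mathbb E\max r$. Given $v$, the process $r^0+2r^1$ has the law of $r$ plus $\sqrt3$ times an independent copy of $r^1$. The increments of $n_j^1$ have variance at most $C\eta^2|a-a'|^2$. Lemma 5 therefore gives

$$R^0\le2R+CNT\eta^2.\tag{12}$$

Call $j$ *good* if $v_j\in[1,1.01]$ and $\|n_j^0-(2y-y^2/2)\|_{C^2}\le0.01$. We have $\|n_j^1\|_{C^2}\le C\rho^{\nu-2}\max|\zeta_{Q,i}|$, which tends to $0$ in probability. By full support, the campaigns are good independently with probability at least $c$ for large $T$. Thus, with probability at least $c$, there is a set $G$ of good campaigns of even size $g\ge\max\{2,cN\}$. In Steps 2 and 3, condition on such a realization of $(v,n^0)$ and fix a bid $x$.

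**Step 2: the budget of the good campaigns.** For $j\in G$, put $f_j(y)=v_jn_j^0(x,y)$. Then $|f_j'(y)-(2-y)|\le0.04$ and $-f_j''\in[1/2,2]$. Let $W(b)$ be the maximum of $\sum_Gf_j(y_j)$ subject to $\sum_Gy_j=b\in[0,g]$, attained at $(y_j(b))_j$.

The $y_j(b)$ share a Lagrange multiplier. They are therefore nondecreasing and within $0.08$ of $b/g$. On $[0.1g,0.9g]$ they are interior, with derivatives in $[1/(4g),4/g]$. Hence

$$|y_j(b)-y_j(b')|\asymp|b-b'|/g\qquad\text{for }b\in[0,g],\ b'\in I:=[0.4g,0.6g].\tag{13}$$

Moreover, $W(b)+b^2/(4g)$ is concave, because $\sum f_j(y_j)+(\sum y_j)^2/(4g)$ is concave.

Let $U(s)$ be the best $r^0$-revenue of the remaining campaigns with budget at most $s\ge0$. Let $s(B)$ be the largest maximizer of $W(B-s)+U(s)$, and let $\Gamma_B(s)$ be the shortfall of $s$ in this problem. Put $b(B)=B-s(B)$, and $s(B)=0$ for $B<0$. For a feasible $S$ with $b=\sum_Gy_j$, strong concavity gives

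$$\max r^0-r^0(S)\ge\Gamma_B(B-b)+\tfrac14\sum_G(y_j-y_j(b))^2.\tag{14}$$

Let $s'=s(B')$, and suppose $B'-B$ and $s-s'$ have the same strict sign. Optimality of $s'$ at $B'$ gives

$$\Gamma_B(s)\ge W(B-s')+W(B'-s)-W(B-s)-W(B'-s')\ge\frac{(B'-B)(s-s')}{2g}.\tag{15}$$

All four arguments lie between $B-s$ and $B'-s'$, hence in $[0,g]$. Taking $s=s(B)$ shows that $s(\cdot)$ is nondecreasing.

Call $B\in[0,N]$ *stable* if $|s(B')-s(B)|\le C_2|B'-B|$ whenever $|B'-B|\le N$. Since $0\le s(B')\le2N$ for $B'\le2N$, the Hardy–Littlewood weak-type inequality bounds the measure of unstable budgets by $CN/C_2$. Choose $C_2\ge1$ so that this is at most $g/20$. For a stable $B$, apply (15) with $B'=B+(s-s(B))/(2C_2)$ to get

$$\Gamma_B(s)\ge(s-s(B))^2/(8C_2g).\tag{16}$$

**Step 3: isolated contexts.** By (13), choose $C_3$ so that $|b-b'|\ge C_3g\rho/2$ and $b'\in I$ imply $|y_j(b)-y_j(b')|\ge9\rho$. Define
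$$J(B)=[B-s(B+g\rho)-C_3g\rho,\ B-s(B-g\rho)+C_3g\rho].$$
Call context $k$ *isolated* if $B_k$ is stable, $b(B_k)\in I$, and $b(B_k)\notin J(B_{k'})$ for every other context $k'$ with the same bid.

We show that each context is isolated with probability at least $c$. By monotonicity of $s$, the mean length of $J(B)$ is at most $Cg\rho$. So there is a set $I'\subseteq I$ of measure at least $g/10$ whose points belong to $J(B)$ with probability at most $C\rho$.

Next, $b(0)=0$, $b(N)=g$, and $b(B')-b(B)\le B'-B$ for $B'>B$. The first passage point $B_z=\inf\{B:b(B)\ge z\}$ therefore satisfies $b(B_z)=z$ and $|B_z-B_{z'}|\ge|z-z'|$. It follows that $b^{-1}(I')$ has measure at least $g/10$. The probability of isolation is thus at least $\frac g{20N}(1-Cc_1)\ge c$, for small $c_1$.

For isolated $k$ and $j\in G$, put $a^0_{jk}=(x,y_j(b(B_k)))$. We claim that every $S$ feasible in any context $k'$ satisfies

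$$\sum_{k\text{ isolated}}\ \sum_{j\in G}|a_j-a^0_{jk}|^2\,\mathbf 1\{k=k'\text{ or }|a_j-a^0_{jk}|_\infty\le4\rho\}\le C\big(\max r^0-r^0(S)\big).\tag{17}$$

The terms with $k=k'$ are bounded by (13), (14) and (16). Contexts with a different bid contribute nothing. For each $j$, the points $a^0_{jk}$ are $9\rho$-separated, so at most one $k\ne k'$ contributes. For that $k$, with $b=\sum_Gy_j$, there are two cases.

- If $|b-b(B_k)|\le C_3g\rho/2$, then isolation and (15), with $B'=B_{k'}\pm g\rho$, give $\Gamma_{B_{k'}}(B_{k'}-b)\ge cg\rho^2$.
- Otherwise $|y_j-y_j(b)|\ge5\rho$.

In both cases the term is at most $C[\Gamma_{B_{k'}}(B_{k'}-b)/g+(y_j-y_j(b))^2]$. Summing over $j$ and using (14) proves (17).

**Step 4: testing.** Pair up the campaigns of $G$, and let $j'$ be the partner of $j$. On a day $t$ with isolated context $k$, put
$$d_{jt}=v_j\partial_yn_j(a_{j,t})-v_{j'}\partial_yn_{j'}(a_{j',t}).$$
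Let $\mathcal L_{jt}=\min\{d_{jt}^2,\eta^2\}$ if $|a_{j,t}-a^0_{jk}|\le\rho$, and $\mathcal L_{jt}=\eta^2$ otherwise. Let $\mathcal L$ be the sum of these losses, and set $\mathcal L=0$ when $G$ does not exist.

Suppose both partners are within $\rho$ of their reference points and both have $\|n^1\|_{C^2}\le1$. Transferring a budget $c\,d_{jt}$ from $j'$ to $j$ is then feasible and gains at least $c\,d_{jt}^2/2$. These gains add over the pairs. By (17), the expected number of pairs $(j,t)$ farther than $\rho$ from their reference point is at most $CR^0/\rho^2$. Hence, uniformly in $N$ as $T\to\infty$,

$$\mathbb E\mathcal L\le CR+C\eta^2\rho^{-2}R^0+o(NT\eta^2).\tag{18}$$

For the lower bound on $\mathbb E\mathcal L$, fix the instance, $(v,n^0)$ and a pair $(j,k)$. Let $Q$ be the square of side $\rho$ containing $a^0_{jk}=(x,y^0)$. A rotation of $(\zeta_{Q,0},\zeta_{Q,2})$ exhibits in $n_j^1$ an independent term $\zeta f$, where $\zeta$ is standard Gaussian and
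$$f(a)=c'\eta\,\phi\big((a-z_Q)/\rho\big)(y-y^0),\qquad c'\in[c_0/2,c_0].$$
Condition on all other coefficients and on $|\zeta|$, and restrict to $|\zeta|\in[1,2]$. Let $\mathbb P_\pm$ be the laws of the history under the two equally likely signs.

Within distance $\rho$ of $a^0_{jk}$ we have $\partial_yf=c'\eta$. Thus, for any superarm, the two values of $\mathcal L_{jt}$ sum to at least $c\eta^2$. The conditional expected loss of $(j,k)$ is consequently at least $c\eta^2\lfloor T/K\rfloor(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))$.

Pinsker's inequality gives $\mathrm{TV}\le\frac14+\frac12\mathrm{KL}$ for either direction of the divergence. By the chain rule,
$$\mathrm{KL}(\mathbb P_\pm\|\mathbb P_\mp)\le C\eta^2\,\mathbb E_\pm\sum_{t=1}^T|a_{j,t}-a^0_{jk}|^2\,\mathbf 1\{|a_{j,t}-a^0_{jk}|_\infty\le4\rho\}.$$
The expected number of pairs $(j,k)$ is at least $cNK$. Averaging the two directions, summing over pairs and using (17), we obtain
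$$\mathbb E\mathcal L\ge c\eta^2\lfloor T/K\rfloor\big(cNK-C\eta^2R^0\big).$$

If $R>NT\eta^2$, we already have the required bound on $R$. Otherwise, (12) gives $R^0\le CNT\eta^2$, and so $\eta^2R^0\le C\epsilon NK$. None of these constants depends on $\epsilon$. For small $\epsilon$ it follows that $\mathbb E\mathcal L\ge cNT\eta^2$. Since $\eta/\rho\to0$, inequality (18) gives $R\ge cNT\eta^2$ for large $T$. In both cases,
$$\mathbb E\mathcal R_T\ge R-CN\ge cNT^{\nu/(2\nu-1)}.\qquad∎$$
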